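# Rate-Optimal Estimation on Random Graphs with Polynomial Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random graphs with independent edges whose connection probabilities are polynomials of degree $D$ in $k$ unknown parameters. Low-rank, block and low-rank hypergraph models are all of this form. We show that, when the model is correct, the probabilities can be estimated with expected Kullback–Leibler loss $O(k\log(2D))$. The constant is absolute: it does not depend on the size, sparsity or degree heterogeneity of the graph, or on which pairs are observed. This order is the best possible in terms of $k$ and $D$, and the estimator adapts to an unknown rank. The bound also holds for independent observations on any finite alphabet. As an application, we determine up to absolute constants the minimax risk of a rank-$r$ bipartite graph under every known sparsity profile. It is $\sum_v (r\wedge\delta_v)$, where $\delta_v$ is the expected degree of vertex $v$ under the profile. The main tool is a covering bound for polynomial images in Kullback–Leibler divergence that is free of the ambient dimension. The results are information-theoretic, and the estimator does not run in polynomial time.

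## 1 Introduction

Let $\mathbf A$ be the $n_1\times n_2$ adjacency matrix of a bipartite graph, with independent entries $\mathbf A_{ij}\sim\mathrm{Bernoulli}(\mathbf M_{ij})$. Zhou, Zhou, Li and Zhang [26] considered the parameter space
$$\boldsymbol\Theta_1(n_1,n_2,p,r)=\{\mathbf M\in[0,p]^{n_1\times n_2}:\operatorname{rank}(\mathbf M)\le r\}.$$
For $n_1\ge n_2$, they proved that the minimax squared Frobenius error is of order $(n_1pr)\wedge(n_1n_2p^2)$. The first term is the number of parameters times the largest variance, with no logarithmic factor.

That result needs every pair to be observed, and it measures every error against the single scale $p$. Its algorithm also takes $p$ and $r$ as input. In their Section 5.2, the authors propose to choose these by the likelihood on a validation subgraph, and they leave the resulting risk open. The loss that validation measures is the Kullback–Leibler (KL) divergence, which weighs each error by the variance of its own entry. We ask whether the number of parameters still bounds the risk in this stronger loss, on any set of observed pairs. We show that it does, and that the reason is only that the entries of $\mathbf M$ are quadratic polynomials in the parameters.

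Formally, let $\Omega$ be a finite index set and $\mathcal A$ a finite alphabet. An *array* $\mu=(\mu_e)_{e\in\Omega}$ assigns a probability vector $\mu_e$ on $\mathcal A$ to each index. We observe independent variables $\mathbf A_e\sim\mu_e$. For a graph, $\Omega$ is the set of observed pairs and $\mu_e=(1-\mathbf M_e,\mathbf M_e)$, and we identify $\mu$ with $\mathbf M$. For $U\subset\Omega$, put
$$L_U(\mu,\nu)=\sum_{e\in U}\mathrm{KL}(\mu_e\|\nu_e),\qquad L=L_\Omega. \tag{1}$$

Let $k,D\ge1$ be integers. A set $\boldsymbol\Theta$ of arrays is a **$(k,D)$-model** if it is contained in the image of a map $\mathbb R^k\to\mathbb R^{\Omega\times\mathcal A}$ whose coordinates are polynomials of degree at most $D$. The parameters may be unbounded, unidentifiable or arbitrarily constrained, and the probabilities may vanish. Our main result is that every $(k,D)$-model has minimax risk $O(k\log(2D))$ in the loss $L$.

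Low-rank estimation is well understood in Frobenius loss under complete or uniform sampling [14, 16, 18, 26]. For general designs, the known bounds carry logarithmic factors, have a slower rate, or depend on how close the pattern is to a rank-one weight matrix [7, 8, 19, 20]. The KL bounds for sparse networks in [10] involve a lower bound on the connection probabilities. Low-rank distributions can be learned efficiently in $\ell_1$ distance, up to logarithmic factors [5, 13].

For general models, Le Cam [17] and Birgé [2] bound the Hellinger risk by a local entropy, which has to be computed for each model. Bounds through the Vapnik–Chervonenkis dimension lose a logarithm in Hellinger loss [1]. They do not lose it in total variation [24], but neither distance controls KL divergence. Global entropy bounds [23] also lose a logarithm in parametric problems. Watanabe [22] obtains KL risk of parametric order in singular models, asymptotically and for a fixed true distribution. To our knowledge, no bound of parametric order was known that is uniform over all polynomial models.

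Our proof builds on several known ideas.

- Warren's count of sign patterns [21] was applied to low-rank matrices by Srebro, Alon and Jaakkola [20].
- Bounding a packing by random separation is due to Dudley [6].
- Infinitely divisible linear forms were used to represent Orlicz norms in [3], and stable ones to sketch $\ell_q$ norms in [12].
- We aggregate with the progressive mixture rule [4, 23], and pass to random designs by a leave-one-out argument as in [11].

The new steps are a dimension-free covering of KL balls and a recursion that turns this covering into a risk bound.

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\circ$ for the entrywise product. The function $\mathrm{kl}(a,b)$ is the KL divergence between $\mathrm{Bernoulli}(a)$ and $\mathrm{Bernoulli}(b)$. An array is *positive* if all its coordinates are. The constants $C$ and $C_0$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

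Section 2 presents the estimator, its risk and a matching lower bound. Section 3 treats low-rank matrices and singular spaces. Section 4 discusses limitations. The proofs are in the appendices.

## 2 Estimation in Polynomial Models

We are given a countable family of $(k_\lambda,D_\lambda)$-models $\boldsymbol\Theta_\lambda$, with weights $w_\lambda>0$ such that $\sum_\lambda w_\lambda\le1$. The true array belongs to one of these models, and we do not know which.

### 2.1 Iterated Likelihood Validation

The estimator reveals the entries in random order, in batches of doubling size. Before each batch it places a small set of candidates around its current guess. It then weighs the candidates by their likelihood on that batch.

Let $\nu$ be a positive array on $U\subset\Omega$, and let $R>0$. We denote by $\mathcal N(\boldsymbol\Theta,U,\nu,R)$ a smallest nonempty set of positive arrays on $U$ with the following property:
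$$\mu\in\boldsymbol\Theta,\ \ L_U(\mu,\nu)\le R\quad\Longrightarrow\quad L_U(\mu,\nu')\le R/8\ \text{ for some }\nu'\in\mathcal N(\boldsymbol\Theta,U,\nu,R). \tag{2}$$
Put $N=|\Omega|$, $S=\lceil\log_2(N|\mathcal A|)\rceil$ and $m_s=\lceil N2^{s-S}\rceil$. Then $m_0=1$ and $m_S=N$.

---

**Algorithm 1** Iterated Likelihood Validation

1. **Input:** observations $\mathbf A$, models $\boldsymbol\Theta_\lambda$, weights $w_\lambda$.
2. **Output:** an array $\hat\mu$.
3. For an ordering $e_1,\dots,e_N$ of $\Omega$, let $\nu^0$ be uniform on $\mathcal A$ at every index. Run steps 4–7 for $s=1,\dots,S$.
4. Set $U=\{e_t:t\ge m_{s-1}\}$ and $b_s=m_s-m_{s-1}+1$.
5. For each $\lambda$ and each integer $j\ge1$, spread mass $w_\lambda e^{-j/8}/8$ evenly over $\mathcal N(\boldsymbol\Theta_\lambda,U,\nu^{s-1},j|U|/b_s)$. Normalize the resulting measure to a prior $\pi$.
6. For $t=m_{s-1},\dots,m_s$, let $\bar\nu^t$ be the posterior mean under $\pi$ given the observations $\mathbf A_{e_u}$ with $m_{s-1}\le u<t$.
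7. Let $\nu^s=b_s^{-1}\sum_t\bar\nu^t$.
8. Let $\hat\mu_e$ be the average of $\nu^S_e$ over all orderings with $e_N=e$.

---

**Theorem 1.** *For every $\lambda$ and every $\mu\in\boldsymbol\Theta_\lambda$, the output of Algorithm 1 satisfies*
$$\mathbb E\,L(\mu,\hat\mu)\le C\ell_\lambda,\qquad\text{where }\ \ell_\lambda=k_\lambda\log(2D_\lambda)+\log(1/w_\lambda). \tag{3}$$
*Moreover, $\hat\mu_e$ does not depend on $\mathbf A_e$.*

Matrices of rank at most $r$ can be written as $\mathbf U\mathbf V^\top$, so they form an $((n_1+n_2)r,2)$-model on any $\Omega$. With weights $2^{-r}$, a single estimator satisfies
$$\mathbb E\sum_{e\in\Omega}\mathrm{kl}(\mathbf M_e,\hat{\mathbf M}_e)\lesssim(n_1+n_2)\,r \tag{4}$$
for all $r\geq1$ and all $\mathbf M\in[0,1]^{n_1\times n_2}$ of rank at most $r$. It is given neither $p$ nor $r$.

**Remark 1.** *Appendix D shows that, if $\mathbf M_e\le p$, then*
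$$(\hat{\mathbf M}_e\wedge p-\mathbf M_e)^2\le2p\,\mathrm{kl}(\mathbf M_e,\hat{\mathbf M}_e). \tag{5}$$
*So (4) implies the Frobenius rate $(n_1+n_2)pr$ of [26], in expectation. It is stronger on entries that are much smaller than $p$.*

### 2.2 Covering a Kullback–Leibler Ball

Theorem 1 rests on the fact that the candidate sets are small, whatever their center and radius.

**Theorem 2.** *For every $(k,D)$-model $\boldsymbol\Theta$, every $U\subset\Omega$, every positive array $\nu$ on $U$ and every $R>0$,*
$$|\mathcal N(\boldsymbol\Theta,U,\nu,R)|\le(C_0D)^{2k}.$$

**Proof Sketch of Theorem 2.** The divergence from $\nu$ is comparable to an Orlicz functional $\Psi$ built from $|t|\log(1+|t|)$. The function $e^{-\Psi}$ is the characteristic function of a random vector. A hyperplane with this random normal separates two $\Psi$-distant points of the ball with constant probability. Hence $O(\log m)$ hyperplanes separate $m$ such points. Each hyperplane pulls back to a polynomial inequality in $k$ variables, so Warren's theorem bounds $m$.

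**Remark 2.** *The packing bound behind Theorem 2 (Lemma 2) also applies to $\ell_q$ norms with $1\le q\le2$. The covering bounds of Zhang and Kileel [25] for polynomial images involve the ambient dimension, and Lemma 2 does not.*

### 2.3 Minimax Lower Bound

The dependence on both $k$ and $D$ in (3) is optimal.

**Theorem 3.** *For all $k,D\ge1$ there is a $(k,D)$-model $\boldsymbol\Theta$ of Bernoulli arrays such that*
$$\inf_{\hat\mu}\sup_{\mu\in\boldsymbol\Theta}\mathbb E\,L(\mu,\hat\mu)\ge\frac k8\log(2D).$$

**Remark 3.** *For $k=1$, the model in the proof has pseudo-dimension one as a class of functions on $\Omega$. Yet its risk is at least $\frac14\log|\Omega|$. So Theorem 1 cannot follow from the usual pseudo-dimension. Our proof counts the sign patterns of arbitrary affine functionals of $\mu$, where the pseudo-dimension counts only those of its coordinates.*

### 2.4 Comparison with Block Models and Hypergraph Models

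The table lists consequences of Theorem 1. Each holds on every set $\Omega$ of observed edges or hyperedges. In the block models there are $r_1$ row communities and $r_2$ column communities. We use one model for each labelling, with weight $2^{-r_1-r_2}r_1^{-n_1}r_2^{-n_2}$. The hypergraphs are $m$-partite with parts of sizes $n_1,\dots,n_m$, and the weights are $2^{-r}$ and $2^{-\sum_i r_i}$.

| Model | $k$ | $D$ | Order of the bound (3) |
|---|---|---|---|
| Stochastic block model | $r_1r_2$ | $1$ | $r_1r_2+n_1\log r_1+n_2\log r_2$ |
| Degree-corrected block model | $r_1r_2+n_1+n_2$ | $3$ | $r_1r_2+n_1\log(2r_1)+n_2\log(2r_2)$ |
| Hypergraph, CP rank $r$ | $r\sum_in_i$ | $m$ | $k\log(2m)$ |
| Hypergraph, Tucker rank $(r_i)$ | $\sum_in_ir_i+\prod_ir_i$ | $m+1$ | $k\log(2m)$ |

The first row has the form of the least squares rates in [9, 15]. Here it holds in KL loss, with no condition on the block probabilities. The tensor bounds need no incoherence and no bound on the norms of the factors.

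Theorem 1 also covers $N$ independent draws from a distribution $Q$ in a $(k,D)$-model on a finite set. By convexity, the average $\hat Q$ of the $\hat\mu_e$ satisfies
$$\mathbb E\,\mathrm{KL}(Q\|\hat Q)\lesssim\frac{k\log(2D)}N, \tag{6}$$
whatever the size of the set. For a mixture of $r$ product distributions on $[n]^m$, the bound is $rmn\log(2m)/N$. For $N$ independent trajectories of length $T$ from a hidden Markov model with $s$ states and $n$ symbols, it is $(s^2+sn)\log(2T)/N$.

## 3 Low Rank Matrix and Singular Space Estimation

### 3.1 Minimax Risk for Every Sparsity Profile

We now replace the scalar $p$ by a known matrix $\mathbf P\in[0,1]^{n_1\times n_2}$, and define
$$\boldsymbol\Theta(\mathbf P,r)=\{\mathbf P\circ\mathbf X:\mathbf X\in[0,1]^{n_1\times n_2},\ \operatorname{rank}(\mathbf X)\le r\}.$$
The constant profile gives $\boldsymbol\Theta_1(n_1,n_2,p,r)$. A zero in $\mathbf P$ marks a pair that is not observed. For a row or column $v$, let $\delta_v$ be the corresponding row or column sum of $\mathbf P$. Besides $L$, we use the loss
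$$L_{\mathbf P}(\mathbf M,\hat{\mathbf M})=\sum_{e:\,\mathbf P_e>0}(\hat{\mathbf M}_e-\mathbf M_e)^2/\mathbf P_e.$$

**Theorem 4.** *For every $\mathbf P$ and every integer $r\ge1$,*
$$\inf_{\hat{\mathbf M}}\sup_{\mathbf M\in\boldsymbol\Theta(\mathbf P,r)}\mathbb E\,L(\mathbf M,\hat{\mathbf M})\ \asymp\ \inf_{\hat{\mathbf M}}\sup_{\mathbf M\in\boldsymbol\Theta(\mathbf P,r)}\mathbb E\,L_{\mathbf P}(\mathbf M,\hat{\mathbf M})\ \asymp\ \sum_v(r\wedge\delta_v).$$
*The sum runs over all rows and columns, and the estimators may depend on $\mathbf P$ and $r$.*

Thus the order of the risk depends on the profile only through its degree sequence. Connectivity and expansion play no role.

For example, let $\mathbf M\in\boldsymbol\Theta_1(n_1,n_2,p,r)$ be observed only on a host graph $\Omega$ with degrees $d_v$. Taking $\mathbf P=p\mathbf 1_\Omega$ gives
$$\inf_{\hat{\mathbf M}}\sup_{\mathbf M}\ \mathbb E\sum_{e\in\Omega}(\hat{\mathbf M}_e-\mathbf M_e)^2\asymp\sum_v(pr\wedge p^2d_v).$$
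On the complete bipartite host with $n_1\ge n_2$, this is the rate $(n_1pr)\wedge(n_1n_2p^2)$ of [26].

### 3.2 Link Prediction

Since $\hat\mu_e$ ignores $\mathbf A_e$, the estimator also predicts new pairs. Suppose that we observe $N$ independent samples $(e_t,Y_t)$. Here $e_t$ has an unknown law $\Pi$ on $[n_1]\times[n_2]$, and $Y_t\sim\mathrm{Bernoulli}(\mathbf M_{e_t})$ given $e_t$.

**Corollary 1.** *There is one estimator such that, for every $\Pi$, every $r\ge1$ and every $\mathbf M\in[0,1]^{n_1\times n_2}$ of rank at most $r$,*
$$\mathbb E\sum_e\Pi(e)\,\mathrm{kl}(\mathbf M_e,\hat{\mathbf M}_e)\lesssim\frac{(n_1+n_2)r}{N+1}.$$

By Pinsker's inequality, the same bound holds for the squared error under $\Pi$. This is the order of the matrix completion lower bounds for uniform sampling [16]. It is attained here for every sampling law, with no logarithmic factor.

### 3.3 Singular Space Estimation

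**Corollary 2.** *Suppose that all entries are observed. Let $\mathbf M\in\boldsymbol\Theta_\lambda$ have entries in $[0,p]$, rank $r$ and $r$th singular value at least $\sigma_*$. Let $\mathbf U$ and $\hat{\mathbf U}$ contain the top $r$ left singular vectors of $\mathbf M$ and of $\hat{\mathbf M}\wedge p$. Then*
$$\mathbb E\|\hat{\mathbf U}\hat{\mathbf U}^\top-\mathbf U\mathbf U^\top\|_{\mathrm F}^2\lesssim\frac{p\,\ell_\lambda}{\sigma_*^2}.$$

For general rank-$r$ matrices, this is the rate $(n_1+n_2)pr/\sigma_*^2$ of [26, Theorem 4]. Further structure improves it. For instance, let $\mathbf M$ be the $n\times n^{m-1}$ unfolding of a hypergraph model of CP rank $r$, with $m$ fixed. If the unfolding has rank $r$, the bound is $npr/\sigma_*^2$ at every sparsity level. The matrix rate would give $n^{m-1}pr/\sigma_*^2$.

## 4 Discussion

### 4.1 Computation

Algorithm 1 uses exponentially many candidates, and we have not optimized its constant. We do not determine which of the rates above can be attained in polynomial time.

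### 4.2 Scope of the Guarantees

Our bounds hold in expectation and assume that some model in the family is correct. They do not cover the operator norm, or non-polynomial links such as the logistic function. Bound (4) settles the risk without specified parameters in KL loss. It does so for a mixture estimator, and we do not analyze the selection rule suggested in [26].

## 5 Conclusion

A correctly specified polynomial model with $k$ parameters and degree $D$ can be estimated with KL risk $O(k\log(2D))$, and this order cannot be improved in general. For low-rank bipartite graphs, the bound determines the minimax risk under every sparsity profile. It also gives link prediction under every sampling law, and singular space bounds for structured graphs and hypergraphs.

## References

[1] Y. Baraud, L. Birgé and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

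[2] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[3] J. Bretagnolle and D. Dacunha-Castelle. Application de l'étude de certaines formes linéaires aléatoires au plongement d'espaces de Banach dans des espaces $L^p$. *Ann. Sci. École Norm. Sup.*, 1969.

[4] O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[5] J. Chhor, O. Klopp and A. Tsybakov. Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.

[6] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.

[7] S. Foucart, D. Needell, R. Pathak, Y. Plan and M. Wootters. Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.

[8] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

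[9] C. Gao, Y. Lu and H. H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.

[10] S. Gaucher and O. Klopp. Maximum likelihood estimation of sparse networks with missing observations. *J. Statist. Plann. Inference*, 2021.

[11] D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, 1994.

[12] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.

[13] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. *NeurIPS*, 2020.

[14] O. Klopp, Y. Lu, A. Tsybakov and H. H. Zhou. Structured matrix estimation and completion. arXiv:1707.02090.

[15] O. Klopp, A. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.

[16] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

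[17] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.

[18] A. McRae and M. Davenport. Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325.

[19] A. Rohde and A. Tsybakov. Estimation of high-dimensional low-rank matrices. *Ann. Statist.*, 2011.

[20] N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

[21] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[22] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[23] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

[24] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

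[25] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[26] Z. Zhou, F. Zhou, P. Li and C.-H. Zhang. Rate-optimal subspace estimation on random graphs. *NeurIPS*, 2021.

## A Proof of Theorem 1

We use Theorem 2, which is proved independently in Appendix B. Fix $\lambda$ and $\mu\in\boldsymbol\Theta_\lambda$, and put
$$\ell=2k_\lambda\log(C_0D_\lambda)+\log(1/w_\lambda)+3\lesssim\ell_\lambda.$$

Let the ordering be uniformly random and independent of $\mathbf A$. Let $\mathcal F_t$ be generated by $(e_u,\mathbf A_{e_u})_{u<t}$. By construction, $\bar\nu^t$ is $\mathcal F_t$-measurable and $\nu^s$ is $\mathcal F_{m_s}$-measurable. All these arrays are positive. In particular $\nu^S$ does not use $\mathbf A_{e_N}$, which proves the last assertion of the theorem. Define
$$\varepsilon_s=\mathbb E\,\mathrm{KL}\big(\mu_{e_{m_s}}\|\nu^s_{e_{m_s}}\big).$$

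**One stage.** Fix $s\ge1$ and condition on $\mathcal F_{m_{s-1}}$. Write $\mathbb E'$ for the conditional expectation, $b=b_s$ and $y=L_U(\mu,\nu^{s-1})/|U|$. Each $e_t$ with $t\ge m_{s-1}$ is conditionally uniform on $U$. Hence $\mathbb Ey=\varepsilon_{s-1}$.

Let $j=\lfloor by\rfloor+1$, so that $L_U(\mu,\nu^{s-1})\le j|U|/b$. By (2), some candidate $\nu'$ satisfies $L_U(\mu,\nu')\le j|U|/(8b)$. The total mass in step 5 is at most $\sum_{j\ge1}e^{-j/8}/8\le1$, so normalization does not decrease it. Theorem 2 gives
$$\log\frac1{\pi(\nu')}\le2k_\lambda\log(C_0D_\lambda)+\log\frac8{w_\lambda}+\frac j8.$$

In the following products and sums, $t$ runs over the $b$ values $m_{s-1},\dots,m_s$. By Bayes' rule, the predictive probabilities telescope:
$$\prod_t\bar\nu^t_{e_t}(\mathbf A_{e_t})=\sum_\nu\pi(\nu)\prod_t\nu_{e_t}(\mathbf A_{e_t})\ge\pi(\nu')\prod_t\nu'_{e_t}(\mathbf A_{e_t}).$$
Divide $\prod_t\mu_{e_t}(\mathbf A_{e_t})$ by each side, and take logarithms and expectations. Given $\mathcal F_t$ and $e_t$, the variable $\mathbf A_{e_t}$ has law $\mu_{e_t}$. Therefore
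$$\sum_t\mathbb E'\,\mathrm{KL}(\mu_{e_t}\|\bar\nu^t_{e_t})\le\log\frac1{\pi(\nu')}+\frac b{|U|}L_U(\mu,\nu')\le\ell+\frac{by}4. \tag{7}$$
The last step uses $j\le by+1$ and $\log8+1/4\le3$.

Given $\mathcal F_t$, the indices $e_t$ and $e_{m_s}$ have the same law. So we may replace $e_t$ by $e_{m_s}$ on the left of (7). Since KL divergence is convex in its second argument, we obtain
$$\varepsilon_s\le\frac{\varepsilon_{s-1}}4+\frac\ell{b_s}. \tag{8}$$

**Summing the stages.** We have $m_{s-1}=\lceil m_s/2\rceil$, and so $b_s\ge m_s/2\ge N2^{s-S-1}$. Also $\varepsilon_0\le\log|\mathcal A|$. Iterating (8) gives
$$\varepsilon_S\le4^{-S}\log|\mathcal A|+\frac\ell N\sum_{s=1}^S4^{s-S}\,2^{S-s+1}\le\frac{1+4\ell}N.$$
Finally, by step 8 and convexity,
$$\mathbb E\,L(\mu,\hat\mu)\le\sum_{e\in\Omega}\mathbb E\big[\mathrm{KL}(\mu_e\|\nu_e^S)\,\big|\,e_N=e\big]=N\varepsilon_S\le1+4\ell.\qquad\square$$

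## B Proof of Theorem 2

Define $\psi(t)=|t|\log(1+|t|)$ for real $t$, and $h(t)=(1+t)\log(1+t)-t$ for $t\ge-1$.

**Lemma 1.** *(a) For $t\ge-1$, we have $\frac12\psi(t)\le h(t)\le\frac32\psi(t)$.*

*(b) For every $a>0$, the function $e^{-a\psi}$ is a characteristic function.*

*Proof.* (a) For $t\ge0$, we have $h(t)=\int_0^t\log(1+s)\,ds$. The integrand is increasing and concave, so $\psi(t)/2\le h(t)\le\psi(t)$. For $u\in[0,1]$, the series $h(-u)=\sum_{j\ge2}u^j/(j(j-1))$ lies between $u^2/2$ and $u^2$. Also $u^2\log2\le\psi(u)\le u^2$, and $1/\log 2<3/2$.

(b) For $t>0$, let $F(z)=\int_0^\infty\log(1+z^2s^2)(s^2+t^2)^{-1}ds$. Then $F(0)=0$ and $F'(z)=\pi/(1+zt)$ for $z>0$. Hence $F(1)=(\pi/t)\log(1+t)$, which gives
$$\psi(t)=\frac1\pi\int_0^\infty\Big(1-\frac{s^2}{s^2+t^2}\Big)\log(1+s^2)\,ds\qquad(t\in\mathbb R).$$
For each $s>0$, the map $t\mapsto s^2/(s^2+t^2)$ is the characteristic function of a Laplace law. If the integral is cut off at a finite point, $e^{-a\psi}$ thus becomes a compound Poisson characteristic function. Let the cutoff tend to infinity and apply Lévy's continuity theorem. $\square$

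We use the following result.

**Warren's theorem** [21, Theorem 3]. *If $q\ge k$, then $q$ real polynomials of degree at most $D$ in $k$ variables take at most $(4eDq/k)^k$ sign patterns in $\{-1,1\}^q$.*

**Lemma 2.** *Let $\Psi:\mathbb R^n\to[0,\infty)$ be such that $e^{-\Psi}$ is a characteristic function and $\Psi(sy)\le|s|\Psi(y)$ for $|s|\le1$. Let $y_1,\dots,y_m$ lie in the image of a polynomial map $f:\mathbb R^k\to\mathbb R^n$ of degree at most $D$. Let $0<\eta\le1$, and suppose that $\Psi(y_i)\le2$ for all $i$ and $\Psi(y_i-y_j)>\eta$ for $i\ne j$. Then*
$$m\le\big(2^{13}eD/\eta^2\big)^{2k}.$$

*Proof.* Let $\xi$ have characteristic function $e^{-\Psi}$. Put $Z_i=\langle\xi,y_i\rangle$ and $T=64/\eta$. For $|s|\le1$, we have $1-\mathbb E\cos(sZ_i)\le\Psi(sy_i)\le2|s|$. The truncation inequality for characteristic functions gives
$$\mathbb P(|Z_i|>T)\le\frac T2\int_{-2/T}^{2/T}\big(1-\mathbb E\cos(sZ_i)\big)\,ds\le\frac4T.$$

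Fix $i\ne j$, and let $G$ be the event that $|Z_i|\vee|Z_j|\le T$. Since $1-\cos z\le|z|\wedge2$,
$$\mathbb E\big[|Z_i-Z_j|\mathbf 1_G\big]\ge1-e^{-\Psi(y_i-y_j)}-2\,\mathbb P(G^c)\ge\frac\eta2-\frac{16}T=\frac\eta4.$$
Let $\zeta$ be uniform on $[-T,T]$ and independent of $\xi$. On $G$, it falls between $Z_i$ and $Z_j$ with conditional probability $|Z_i-Z_j|/(2T)$. So the hyperplane $\{y:\langle\xi,y\rangle=\zeta\}$ separates $y_i$ from $y_j$ with probability at least
$$\rho=\frac\eta{8T}=\frac{\eta^2}{512}.$$

Draw $q=k\vee\lceil2\rho^{-1}\log m\rceil$ independent hyperplanes $(\xi_u,\zeta_u)$. The probability that some pair is separated by none of them is at most $\binom m2e^{-\rho q}\le1/2$. Almost surely, no $y_i$ lies on any of them. Hence, for some realization, the $q$ polynomials $\theta\mapsto\langle\xi_u,f(\theta)\rangle-\zeta_u$ take at least $m$ sign patterns in $\{-1,1\}^q$.

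Put $x=k^{-1}\log m$. Then $q/k\le1+2x/\rho\le(4/\rho)(1+x/2)$. Warren's theorem gives
$$x\le\log(4eDq/k)\le\log(16eD/\rho)+x/2.$$
Thus $x\le2\log(16eD/\rho)$, which is the claim. $\square$

We now prove Theorem 2. Restrict all arrays to $U$, and index their coordinates by $x\in U\times\mathcal A$. For a nonnegative vector $\mu$ and a positive vector $\tilde\nu$, define
$$K(\mu,\tilde\nu)=\sum_x\tilde\nu_x\,h\Big(\frac{\mu_x}{\tilde\nu_x}-1\Big)=\sum_x\Big(\mu_x\log\frac{\mu_x}{\tilde\nu_x}-\mu_x+\tilde\nu_x\Big).$$
Suppose that $\mu$ is an array. Let $\nu'$ be the array obtained by dividing each $\tilde\nu_e$ by its total mass $s_e$. Then
$$K(\mu,\tilde\nu)=L_U(\mu,\nu')+\sum_{e\in U}(s_e-1-\log s_e)\ge L_U(\mu,\nu'). \tag{9}$$
In particular, $K=L_U$ when both arguments are arrays.

**A packing of the ball.** Let $\mathcal B=\{\mu\in\boldsymbol\Theta:L_U(\mu,\nu)\le R\}$. If $\mathcal B$ is empty, the set $\{\nu\}$ satisfies (2). Otherwise put $\tau=1/480$, $\eta=\tau/96$ and
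$$\Psi(y)=\frac1R\sum_x\nu_x\,\psi(y_x/\nu_x).$$
By Lemma 1(b), $e^{-\Psi}$ is the characteristic function of a vector with independent coordinates. Clearly $\Psi(sy)\le|s|\Psi(y)$ for $|s|\le1$. By Lemma 1(a), $\Psi(\mu-\nu)\le2$ for $\mu\in\mathcal B$.

Choose a maximal subset $\mathcal C\subset\mathcal B$ whose distinct elements satisfy $\Psi(\mu-\mu')>\eta$. Lemma 2, applied to the vectors $\mu-\nu$, gives $|\mathcal C|\le(C_0D)^{2k}$ with $C_0=2^{13}e/\eta^2$. By maximality, every $\mu\in\mathcal B$ has some $\mu'\in\mathcal C$ with $\Psi(\mu-\mu')\le\eta$.

**From the packing to a KL cover.** The center $\mu'$ may vanish where $\mu$ does not, so we raise it to $\tilde\nu=\mu'\vee\tau\nu$, coordinatewise. Fix $x$, and write $a=\mu_x/\nu_x$, $b=\mu'_x/\nu_x$ and $b'=b\vee\tau$.

Let $g(y)=y\log(1+y/\tau)$ for $y\ge0$. This function is increasing and satisfies $g(2y)\le4g(y)$, so $g(y+y')\le4g(y)+4g(y')$. Bernoulli's inequality gives $g(y)\le\psi(y)/\tau$. Also $|a-b'|\le|a-b|+\tau\mathbf 1\{b<\tau\}$. By Lemma 1(a) and $b'\ge\tau$,
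$$b'h\Big(\frac a{b'}-1\Big)\le\frac32\,g(|a-b'|)\le\frac6\tau\,\psi(a-b)+6\tau\log2\cdot\mathbf 1\{b<\tau\}. \tag{10}$$

If $b<\tau$, then $h(b-1)\ge h(-1/2)>1/7$. Since $K(\mu',\nu)\le R$, the coordinates with $b<\tau$ have total $\nu$-mass at most $7R$. Multiplying (10) by $\nu_x$ and summing over $x$, we get
$$K(\mu,\tilde\nu)\le\Big(\frac{6\eta}\tau+30\tau\Big)R=\frac R8.$$
By (9), the normalized versions of the vectors $\mu'\vee\tau\nu$, for $\mu'\in\mathcal C$, satisfy (2). $\square$

## C Proof of Theorem 3

Let $\Omega=[k]\times\{0,\dots,D\}$. For $\theta\in\{0,\dots,D\}^k$, put $\mathbf M_{ij}=\frac12\mathbf 1\{\theta_i=j\}$. By Lagrange interpolation, this is a $(k,D)$-model. Give $\theta$ the uniform prior.

Row $i$ of $\mathbf A$ is zero with probability $1/2$. On this event, $\theta_i$ is still uniform given all the data. We use the bound $\mathrm{kl}(a,b)\ge a\log(a/b)-a+b$. The posterior expected loss of estimates $b_0,\dots,b_D$ for this row is then at least
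$$\sum_{j=0}^D\Big(\frac1{2(D+1)}\log\frac1{2b_j}-\frac1{2(D+1)}+b_j\Big)\ge\frac12\log(D+1).$$
The minimum is attained at $b_j=1/(2(D+1))$. Summing over the rows, the Bayes risk is at least $\frac k4\log(D+1)\ge\frac k8\log(2D)$. $\square$

## D Proof of Theorem 4

We use two elementary bounds:
$$\frac{(a-b)^2}{2(a\vee b)}\le\mathrm{kl}(a,b)\le\frac{(a-b)^2}{b(1-b)}. \tag{11}$$
The first follows from $\mathrm{kl}(a,b)=\int_a^b\frac{s-a}{s(1-s)}\,ds$. The second is the comparison with the $\chi^2$ divergence.

The integral formula also shows that replacing $b$ by $b\wedge p$ does not increase $\mathrm{kl}(a,b)$ when $a\le p$. This proves (5). Applying (5) to each entry gives $L_{\mathbf P}(\mathbf M,\hat{\mathbf M}\wedge\mathbf P)\le2L(\mathbf M,\hat{\mathbf M})$. So it suffices to prove the upper bound for $L$ and the lower bound for $L_{\mathbf P}$.

**Upper bound.** Let $I$ and $J$ be the sets of rows and of columns with $\delta_v>r$. If both are nonempty, the restriction of $\boldsymbol\Theta(\mathbf P,r)$ to $I\times J$ is an $(r(|I|+|J|),2)$-model. Theorem 1, with this single model, estimates these entries with risk at most $C\,r(|I|+|J|)$.

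On the other entries, put $\hat{\mathbf M}_e=\mathbf P_e/2$. By (11), such an entry costs at most $\mathbf P_e$. Each of them has an endpoint with $\delta_v\le r$. Their total cost is therefore at most $\sum_{v:\,\delta_v\le r}\delta_v$. Adding the two parts gives the upper bound.

**Lower bound.** For a coloring $c:[n_2]\to[r]$, let $W_{il}=\sum_{j:\,c(j)=l}\mathbf P_{ij}$. If the colors are independent and uniform, then
$$\mathbb E(W_{il}\wedge1)\ge1-\prod_j\Big(1-\frac{1-e^{-\mathbf P_{ij}}}r\Big)\ge1-e^{-\delta_i/(2r)}\ge\frac13\Big(1\wedge\frac{\delta_i}r\Big).$$
So we can fix a coloring with
$$\sum_{i,l}(W_{il}\wedge1)\ge\frac13\sum_{i\in[n_1]}(r\wedge\delta_i). \tag{12}$$

Let $\gamma_{il}=\frac18(1\vee W_{il})^{-1/2}$, and let $\omega_{il}$ be independent uniform signs. Put $\mathbf X_{ij}=\frac12+\gamma_{il}\omega_{il}$, where $l=c(j)$. This matrix has at most $r$ distinct columns, so $\mathbf P\circ\mathbf X\in\boldsymbol\Theta(\mathbf P,r)$.

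The sign $\omega_{il}$ affects only the block $\{(i,j):c(j)=l\}$. By (11), the KL divergence between the laws of the data under its two values is at most $\frac{64}3W_{il}\gamma_{il}^2\le\frac13$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For any estimate, the $L_{\mathbf P}$-losses on this block under the two signs add up to at least $2W_{il}\gamma_{il}^2$. The Bayes risk on the block is therefore at least
$$\tfrac12\big(1-\tfrac12\big)\cdot2W_{il}\gamma_{il}^2=\frac{W_{il}\wedge1}{128}.$$
By (12), the minimax risk is at least $\frac1{384}\sum_i(r\wedge\delta_i)$. The same bound holds for the columns. Averaging the two gives $\frac1{768}\sum_v(r\wedge\delta_v)$. $\square$

## E Proofs of the Corollaries

**Proof of Corollary 1.** For each sequence $(e_1,\dots,e_{N+1})$ of pairs, fix the estimator of Theorem 1 on the index set $[N+1]$. Its models are $\{(\mathbf M_{e_t})_t:\operatorname{rank}(\mathbf M)\le r\}$, with weights $2^{-r}$.

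To predict at a pair $e$, insert $e$ into the sample at position $t$, and take the estimate at that position. This does not require a label for $e$. Let $\hat{\mathbf M}_e$ be the average of these estimates over $t\in[N+1]$.

If $e\sim\Pi$ is independent of the sample, then each of the $N+1$ resulting sequences has law $\Pi^{N+1}$. By convexity, the risk is at most $(N+1)^{-1}$ times the expected total loss on such a sequence. Apply Theorem 1 conditionally on the sequence. $\square$

**Proof of Corollary 2.** Put $\tilde{\mathbf M}=\hat{\mathbf M}\wedge p$ and $\mathbf Q=\mathbf I-\hat{\mathbf U}\hat{\mathbf U}^\top$. The Eckart–Young theorem gives $\|\mathbf Q\tilde{\mathbf M}\|_{\mathrm F}\le\|\tilde{\mathbf M}-\mathbf M\|_{\mathrm F}$. Therefore
$$\sigma_*\|\mathbf Q\mathbf U\|_{\mathrm F}\le\|\mathbf Q\mathbf M\|_{\mathrm F}\le2\|\tilde{\mathbf M}-\mathbf M\|_{\mathrm F}.$$
Together with (5), this yields
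$$\|\hat{\mathbf U}\hat{\mathbf U}^\top-\mathbf U\mathbf U^\top\|_{\mathrm F}^2=2\|\mathbf Q\mathbf U\|_{\mathrm F}^2\le\frac{16\,p\,L(\mathbf M,\hat{\mathbf M})}{\sigma_*^2}.$$
Take expectations and apply Theorem 1. $\square$
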